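# The Square-Root Price of Meaning: Worst-Case Memory of Likelihood-Optimal Recurrent Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can have room for the meaning of a text and still be trained to discard it. We determine, up to constants, how often this happens in the worst case for finite-state recurrent models with unrestricted computation. Consider binary documents of length $T$ whose past and future share at most $n$ bits of information. A meaning is any label computable in one pass with $s$ bits. We ask that completions preserve the law of every such label to squared Hellinger error $\eta$, averaged over prompt lengths. Put $M=ns/\eta$, with $n,s\ge2$, $\eta\le1/128$ and $M\le T$. Order $M$ bits of state are necessary for some sources, and a suitably built next-token model needs at most a logarithmic factor more. Exact maximum likelihood, however, fails at $\Theta(\sqrt{MT})$ memory budgets for the worst source. Predicting $k$ tokens jointly changes this count to $\Theta(\min\{\sqrt{MT},MT/k\})$. Finally, a summary of $O(M\log^3T)$ bits suffices at every prompt length if the whole continuation is drawn from it at once.

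## 1 Introduction

A recurrent language model uses one memory for two jobs. It must recall recent wording, and it must keep the few facts that make a long document consistent. Training rewards both through the same loss. How large must the memory be before this loss takes care of the facts?

*Meaning Before Words* (Anonymous, 2026) gives two partial answers. Its Theorem 3 shows that an optimal predictor can drop a semantic bit, in a task with one delayed query and a lower weight on meaning. Its Proposition 3 shows that a small total excess loss certifies meaning. Neither covers ordinary training on long documents, where all tokens have equal weight and the total excess loss is large.

We show that three memory scales appear in that regime. Fix the vocabulary, the tolerance, the memory needed to check a meaning, and a bound on past–future information. A next-token model that preserves all such meanings *exists* with $O(\log T)$ bits. Likelihood *selects* such a model at all but $O(\sqrt T)$ budgets, and this count is attained. The total loss may be unable to *certify* the model until it has $\Omega(T)$ bits.

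The middle scale is our main result. It is the geometric mean of the memory that meaning requires and the memory that stores the whole text. The same theorem covers every prediction horizon. Predicting several tokens jointly gives no improvement in worst-case order until the horizon itself reaches the square-root scale.

**Table 1: Memory scales for binary documents.** Sources have past–future information at most $n$, and $M=ns/\eta$. Lower bounds assume $n,s\ge2$, $\eta\le1/128$ and $M\le T$. Error is averaged over prompt lengths, except in the last row.

| Question | Required assumption | Worst-case conclusion |
|---|---|---|
| How much state does meaning need? | Any model | $\Omega(M)$ bits |
| Can a next-token model come close? | It need not minimize loss | $O(M+\frac n\eta\log\frac T\eta)$ bits |
| When does likelihood keep meaning? | Exact next-token optimum | $\Theta(\sqrt{MT})$ failing budgets |
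| Does a longer horizon help? | Exact joint $k$-token optimum | $\Theta(\min\{\sqrt{MT},MT/k\})$ failing budgets |
| Can every prompt length be served? | Continuation drawn at once | $O(M\log^3T)$ bits |

## 2 A small model of memory and meaning

**Bound what the past says about the future.** A source is a law $\mathbb P$ on documents $Y=Y_{1:T}$, with $T\ge2$ and tokens in $\{0,1\}^v$. Write $F_t=Y_{t+1:T}$ for the future at time $t$. Index ranges are truncated to $\{1,\dots,T\}$, and $\log$ has base two. We call $\mathbb P$ an *$n$-bit source* if

$$I(Y_{1:t};F_t)\le n\qquad\text{for every }t.\tag{1}$$

Every hidden Markov generator with $2^n$ states has this property, even with time-dependent transitions. We assume no stationarity or mixing, and the entropy of the wording may be as large as $Tv$.

**Charge for everything that persists.** A *$C$-bit reader* has a fixed initial state and updates $S_t=f_t(S_{t-1},Y_t)$, with at most $2^C$ states at each time. The maps $f_t$ are arbitrary. A *budget* is an integer $C\ge0$.

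A *horizon-$k$ model* $\mathbb Q$, for $1\le k\le T$, is a reader together with forecasts $q_t(\cdot\mid S_t)$ of the block $Y_{t+1:t+k}$. Its excess loss is

$$\mathcal L_k(\mathbb Q)=\frac1k\sum_{t=0}^{T-1}\mathbb E\,D_{\rm KL}\big(\mathbb P(Y_{t+1:t+k}\mid Y_{1:t})\,\big\|\,q_t(\cdot\mid S_t)\big).\tag{2}$$

For $k=1$ this is the total teacher-forced excess loss $D_{\rm KL}(\mathbb P\|\mathbb Q)$ of a *next-token model*. For $k=T$, each state forecasts the entire continuation.

Let $\mathcal L_k^*(C)$ be the minimum over $C$-bit models. It is attained, because there are finitely many readers and the best forecast is the true conditional law given the state. A $C$-bit model is *$\gamma$-optimal* if its loss is at most $\mathcal L_k^*(C)+\gamma$, and *optimal* if this holds with $\gamma=0$.

**Leave the semantic map unknown.** An *$s$-bit meaning* is a label $g(Y)=G_T$, where $G$ is an $s$-bit reader and $s\ge1$. It might record whether a conclusion agrees with an opening claim, or whether a running total is reported correctly. A single model must serve all such maps.

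For a prompt length $t$, let $\mathbb Q^{[t]}$ be the following law on documents. Draw $Y_{1:t}$ from $\mathbb P$ and read it. Then sample a block from $q_t$, read it, sample from $q_{t+k}$, and continue to the end. A subscript $g$ denotes the induced law of the label. The *semantic distortion* is

$$\Delta_s(\mathbb Q)=\max_g\frac1T\sum_{t=0}^{T-1}d_H^2\big(\mathbb P_g,\mathbb Q_g^{[t]}\big),\qquad d_H^2(\mu,\mu')=1-\sum_z\sqrt{\mu(z)\mu'(z)}.\tag{3}$$

We write $\Delta_s^{\max}$ when the average over $t$ is replaced by a maximum.

The Hellinger distance $d_H$ is a metric, obeys data processing, and satisfies

$$d_H^2\le\mathrm{TV}\le\sqrt2\,d_H,\qquad d_H^2\le\tfrac12D_{\rm KL},\qquad \mu(E)=0\ \Longrightarrow\ \mu'(E)\le2d_H^2(\mu,\mu').\tag{4}$$

Thus distortion $\eta$ limits to $2\eta$ the average rate of any $s$-bit checkable mistake that the source never makes.

## 3 What the slope of the loss curve certifies

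A semantic guarantee does not require a small loss. It is enough that a little more memory would not reduce the loss much.

**Proposition 1 (A slope certificate).** *For every source and every $C$-bit horizon-$k$ model,*

$$\Delta_s(\mathbb Q)\le\mathcal L_k(\mathbb Q)-\mathcal L_k^*(C+s).\tag{5}$$

*If $k=1$, the right side also bounds $D_{\rm KL}(\mathbb P_g\|\mathbb Q_g^{[t]})$ for every $t$ and every $s$-bit meaning $g$.*

To see why, append the checker's state to the model and refit the forecasts. The enlarged model reproduces the law of that label exactly. Its improvement in loss then pays for any semantic error of the original model. Appendix A gives the proof.

For $k=1$, a forbidden label has probability at most $1-2^{-x}$, where $x$ is the right side of (5). The certificate of Anonymous (2026) has the same form, with $x$ equal to the whole excess loss. That certificate covers arbitrary labels. Ours covers $s$-bit labels and can remain informative when the excess loss diverges.

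## 4 When likelihood spends its memory on wording

### 4.1 The law for every horizon

For a tolerance $\eta>0$, define

$$M=\frac{ns}{\eta},\qquad\Lambda_k=\min\Big\{\sqrt{MTv},\ \frac{MT}{k}\Big\}.\tag{6}$$

**Theorem 1 (The square-root law).** *Fix $T$, $v$ and $1\le k\le T$.*

*(a) For every $n$-bit source, all but at most $2\Lambda_k$ budgets $C$ have the following property. For every $\gamma\ge0$, each $\gamma$-optimal $C$-bit horizon-$k$ model has $\Delta_s\le\eta+\gamma$. If $k=1$, the same holds for $\Delta_s^{\max}$.*

*(b) Suppose $n,s\ge2$ are integers, $\eta\le1/128$ and $M\le T$. There is an $n$-bit source with at least $2^{-20}\Lambda_k$ budgets at which every optimal horizon-$k$ model has $\Delta_s>\eta$. The source depends on these parameters and has an exact hidden Markov generator with $n+O(\log T)$ bits of state.*

**What the theorem says.** The two bounds match in all six parameters $n,s,\eta,T,v,k$. We have not optimized the constant. For $k=1$ and $v\le MT$, the count is the geometric mean of $M$ and the document size $Tv$. It stays at that order until $k$ reaches $\sqrt{MT/v}$. It then falls as $1/k$, reaching the length-free value $M$ at $k=T$.

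**Why a square root appears.** Keeping a window of recent text gives total excess loss at most $nTv/(C+1)$. So at most budgets of order $C$, one more bit saves only $O(nTv/C^2)$. Repairing a distortion of $\eta$ saves at least $\eta/s$ per bit. The repair wins once $C$ exceeds order $\sqrt{MTv}$.

The exceptional budgets can be avoided by pricing memory. Every joint minimizer of $\mathcal L_k(\mathbb Q)+\eta C/s$ has $\Delta_s\le\eta$ and $C\le2\Lambda_k$ (Appendix A).

### 4.2 An exactly solvable competition

The lower bound places many short recall tasks inside one long recall task. Let $m\le r$ be powers of two with $r\ge2$. Let $b\ge1$ be an integer and put $K=2r/m$. The document is

$$Z\ \big|\ U_1\ 0^k\ J_1\ A_1\ \big|\ \cdots\ \big|\ U_K\ 0^k\ J_K\ A_K\ \big|\ J_0\ \ 0\cdots0\ \ Z_{J_0}.\tag{7}$$

Here $Z$ has $m$ bits and $J_0$ indexes one of them. Each $U_i$ is a table with $r$ rows of $b$ bits, and $A_i$ is its row number $J_i$. The string $Z$, the tables and the indices are independent and uniform. Each field is written $v$ bits per token and padded with zeros. The field $0^k$ consists of $k$ zero tokens, and $Z_{J_0}$ occupies token $T$.

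**Proposition 2 (Equal token weights can erase meaning).** *Suppose (7) fits in $T$ tokens. It defines a $(b+1)$-bit source. For $2\log r+1\le C\le rb$,*

$$\mathcal L_k^*(C)=K\Big(b-\frac Cr\Big)+1.\tag{8}$$

*At these budgets, every $\gamma$-optimal model satisfies $I(Z;S_t,J_0)\le m\gamma$ at all times $t<T$ after the last table.*

No token is given a lower weight. A memory bit assigned to the tables is simply reused $K$ times, while a bit assigned to $Z$ is used once.

For example, take $v=k=b=m=1$ and $r=1024$. The document has about two million tokens, and its last token repeats its first. One bit would preserve this fact. Yet at every budget from 21 to 1024 bits, every maximum-likelihood model contradicts its first token with probability $1/2$. The fact is absent from the state, so no other decoder of that state can recover it.

### 4.3 More memory can lose a meaning

Theorem 1 counts failing budgets. It cannot be strengthened to a threshold above which every budget succeeds.

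**Proposition 3 (A late failure).** *Let $v=k=1$ and $T=6B+5$ with $B\ge1$. There is a $2$-bit source whose last token equals its first, with the following properties.*

1. *If $1\le C\le B-j$ and $j\ge1$, every optimal model completes a true prompt of length $T-1$ correctly with probability at least $1-3\cdot2^{-j}$.*
2. *If $C=B$, every optimal model does so with probability exactly $1/2$.*
3. *For all $C\le B$, $\mathcal L_1^*(C)\ge1$.*

At $C=B$ the model can first afford an expensive form task, and it gives up the semantic bit to make room. The last item shows that a certificate based on total loss can need linear memory. Appendix C gives the construction.

## 5 How little memory meaning needs

**Order $M$ is unavoidable.** This bound does not depend on how a model is chosen.

**Proposition 4 (A floor for all models).** *Under the assumptions of Theorem 1(b), there is an $n$-bit source on which every model of any horizon with $C\le M/512$ has $\Delta_s>\eta$.*

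**A next-token model can nearly reach the floor.** Such a model has no private random state and is not told where the prompt ends. One might expect these restrictions to cause the square root. They do not.

**Theorem 2 (A small faithful next-token model).** *Let $0<\eta\le1$ and $\ell=s+v+\log(T/\eta)$. For every $n$-bit source and every integer $0\le w<T$, there is a $C$-bit next-token model with*

$$C=O\Big(\big(1+\tfrac n\eta\big)(\ell+wv)\Big),\qquad\Delta_s\le\eta,\qquad\frac{\mathcal L_1}{T}=O\Big(\frac{n+\ell}{w+1}\Big).\tag{9}$$

*The implied constants are absolute.*

With $w=0$, this matches Proposition 4 up to a constant whenever $s\ge v+\log(T/\eta)$. With $w$ of order $\log^2T$ and the other parameters fixed, the model has $O(\log^2T)$ bits and vanishing excess loss per token. It belongs to the class over which Theorem 1 minimizes for $k=1$. The square root is therefore a cost of the objective.

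The model works by commitment. It follows a fixed list of complete continuations for as long as the text agrees with one of them, and it restarts when the text disagrees. Once its own output enters a list, that output almost never leaves it. Errors therefore do not accumulate token by token. Appendix D shows that lists can be chosen to work after a true prompt as well.

**A meaning-first decoder can serve every prompt length.** Theorem 2 averages over prompt lengths. We can remove the average if the model draws its continuation in one step.

**Theorem 3 (One summary for all prompt lengths).** *For every $n$-bit source and every $\eta>0$, there is a horizon-$T$ model with at most $2M\lceil\log T\rceil^3$ bits and $\Delta_s^{\max}\le\eta$.*

The bound does not depend on the vocabulary. For a hidden Markov source, the decoder has a simple form. It draws the hidden state from its posterior given the summary, then runs the source's generator. Appendix E builds the summary on a dyadic decomposition of the prompt.

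## 6 Relation to prior work and scope

**Loss minimization is known to yield indistinguishability.** Błasiok et al. (2023) show that loss-optimal predictors are multicalibrated at all but a few model sizes, with a matching lower bound for juntas. Counting exceptional sizes and removing them with a size penalty are their ideas. For next-token loss, their count with the crude bound $\mathcal L_1^*(0)\le nT$ would give $MT$ exceptions. Cao & Vempala (2025) show that next-token training of recurrent networks fools bounded tests of the next $k$ tokens, with network size polynomial in $k$. They charge for network size, while we charge for state. In our setting the tests span the document, and the dependence on its length is tight.

**Memory for prediction has been studied separately.** The window bound in Lemma 1 is due to Sharan et al. (2018), who also ask for objectives that better reward long-range dependence. Harsha et al. (2007) show that small mutual information need not allow a short sufficient message. Feng & Meng (2026) use the same clocked state model as we do. For a fixed positive, nondegenerate two-state hidden Markov source, they prove that total KL error $\varepsilon$ needs $\Theta(\log(T/\varepsilon))$ bits, and that a private latent state removes the dependence on $T$. Our question concerns what an optimum keeps when the total error cannot be made small.

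**Several ingredients are borrowed.** Proposition 2 extends the delayed-query argument of Anonymous (2026), a form of the index problem (Kremer et al., 1999). Refitting forecasts to match state marginals is a classical device (Derman & Strauch, 1966). Theorems 2 and 3 use the increment argument of regularity lemmas (Frieze & Kannan, 1999; Tao, 2006). The first also uses sampling in the manner of Newman (1991), and the second uses the indexing of Fenwick (1994). Multi-token and whole-future objectives are established proposals (Gloeckle et al., 2024; Ahn et al., 2025; Still et al., 2010). To our knowledge, the matching law of Theorem 1 and the constructions of Theorems 2 and 3 are new.

**The results concern state, in the worst case.** Readers may depend on the source and may have very large descriptions. We prove nothing about sample size or gradient descent. A retained cache counts as state, so the lower bounds do not constrain a model that keeps its full context. Theorem 1(b) concerns exact optima. Proposition 2 extends the erasure only to models within a fraction of a bit of optimal total loss. Finally, fidelity means agreement with the source, which need not be truthful.

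## 7 Conclusion

For sources with bounded past–future information, a small recurrent state can preserve every meaning that a small checker can read. Maximum likelihood does so at all but square-root many budgets, and some sources force that many failures. In the worst case, joint prediction closes this gap only when its horizon is comparable to the document.

## A The slope certificate and the upper bound

### A.1 Proof of Proposition 1

Assume that $\mathcal L_k(\mathbb Q)$ is finite. Fix an $s$-bit reader $G$ with label $g$, and put $X_u=(S_u,G_u)$. Let $\bar{\mathbb Q}$ be the $(C+s)$-bit model with reader $X$ and forecasts $\bar q_u=\mathbb P(Y_{u+1:u+k}\mid X_u)$. Set

$$D_u=\mathbb E_{\mathbb P}\,D_{\rm KL}\big(\bar q_u(\cdot\mid X_u)\,\|\,q_u(\cdot\mid S_u)\big)\ge0.$$

Since $D_u$ is the expected log ratio of the two forecasts on the true block,

$$\frac1k\sum_{u=0}^{T-1}D_u=\mathcal L_k(\mathbb Q)-\mathcal L_k(\bar{\mathbb Q})\le\mathcal L_k(\mathbb Q)-\mathcal L_k^*(C+s).\tag{10}$$

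Under $\bar{\mathbb Q}^{[t]}$, the state $X_t$ has its true law. If $X_u$ has its true law at the start of a block, then so does the pair consisting of $X_u$ and the sampled block. The state at the end of the block is a function of that pair. By induction, $X$ has its true law at every block boundary, including time $T$.

In particular, $\bar{\mathbb Q}_g^{[t]}=\mathbb P_g$. Data processing and the chain rule now give

$$D_{\rm KL}(\mathbb P_g\|\mathbb Q_g^{[t]})\le D_{\rm KL}(\bar{\mathbb Q}^{[t]}\|\mathbb Q^{[t]})=\sum_{j\ge0:\ t+jk<T}D_{t+jk}.$$

For $k=1$, this and (10) prove the second claim. In general, each $D_u$ occurs for at most $\lceil T/k\rceil\le2T/k$ values of $t$. Averaging over $t$ and using $d_H^2\le D_{\rm KL}/2$ gives (5). ∎

### A.2 A bound on the loss curve

Running a next-token model for $k$ steps gives a block forecast with the same reader. By the chain rule, each token's excess loss then appears at most $k$ times in the sum (2). Hence

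$$\mathcal L_k^*(C)\le\mathcal L_1^*(C).\tag{11}$$

**Lemma 1 (after Sharan et al., 2018).** *For an $n$-bit source, put $a(u,w)=H(Y_u\mid Y_{u-w:u-1})-H(Y_u\mid Y_{1:u-1})$. Then*

$$\sum_{u=1}^Ta(u,w)\le\frac{nT}{w+1},\qquad\mathcal L_k^*(C)\le\min\Big\{\frac{nTv}{C+1},\frac{nT}k\Big\}.$$

*Proof.* The quantity $a(u,j)$ is nonnegative, is nonincreasing in $j$, and vanishes for $j\ge u-1$. For each $1\le\tau<T$, the chain rule gives

$$\sum_{j=0}^{T-\tau-1}a(\tau+j+1,j)=I(Y_{1:\tau};F_\tau)\le n.$$

Therefore $(w+1)\sum_ua(u,w)\le\sum_u\sum_{j=0}^wa(u,j)\le nT$.

A $C$-bit reader can keep the last $w=\lfloor C/v\rfloor$ tokens, and $v(w+1)\ge C+1$. With (11), this gives the first loss bound. A model with no state that forecasts each block's marginal law pays at most $n$ in each term of (2). This gives the second. ∎

### A.3 Proof of Theorem 1(a)

Call $C$ exceptional if $\mathcal L_k^*(C)-\mathcal L_k^*(C+s)>\eta$. At every other budget, Proposition 1 gives the claim.

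The curve $\mathcal L_k^*$ is nonnegative and nonincreasing. For any budget $C_0$, telescoping gives

$$\sum_{C\ge C_0}\big[\mathcal L_k^*(C)-\mathcal L_k^*(C+s)\big]\le s\,\mathcal L_k^*(C_0).$$

The number of exceptional budgets is thus at most

$$C_0+\frac s\eta\,\mathcal L_k^*(C_0).\tag{12}$$

By Lemma 1, this is at most $MT/k$ for $C_0=0$, and at most $2\sqrt{MTv}$ for $C_0=\lfloor\sqrt{MTv}\rfloor$. ∎

Now consider a minimizer of $\mathcal L_k+\eta C/s$. Comparison with budget $C+s$ shows that its budget $C$ is not exceptional. Comparison with $C_0$ bounds $C$ by (12). This proves the pricing statement in Section 4.1.

## B The matching lower bound

### B.1 Proof of Proposition 2

**The source.** Fix a time $t$. The bits of $Z$, the tables and the indices that appear after $t$ are jointly independent of the past. The future is a function of these bits, at most one pending answer $A_i$, and $Z_{J_0}$. Hence $I(Y_{1:t};F_t)\le b+1$.

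**Converse.** Let $e_i$ be the time at which table $U_i$ ends, and put

$$\zeta_i=I(Z;S_{e_i},U_i)=I(Z;S_{e_i}\mid U_i).$$

Conditioning on $U_i$ accounts for codes that mask $Z$ with table bits. The chain rule gives

$$I(U_i;S_{e_i})+\zeta_i=I(U_i,Z;S_{e_i})\le C.\tag{13}$$

The pair $(S_{e_{i+1}},U_{i+1})$ is a function of $(S_{e_i},U_i)$ and the fresh variables $(J_i,U_{i+1})$. Thus $\zeta_1\ge\dots\ge\zeta_K$. In the same way,

$$I(Z;S_t,J_0)\le\zeta_K\qquad(e_K\le t<T).\tag{14}$$

Expand each term of (2) into token terms by the chain rule. Discard the nonnegative terms outside the answer fields. An answer token is determined by its past, so its excess loss equals its log loss.

Fix a lag $j\in\{1,\dots,k\}$. For a token $u$ of $A_i$, the zero field ensures $u-j\ge e_i$. The conditional forecast of $Y_u$ made by $q_{u-j}$ therefore depends only on $S_{e_i}$, $J_i$ and the earlier tokens of $A_i$. Summed over this answer, its expected log loss is at least

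$$H(A_i\mid S_{e_i},J_i)\ge\frac1rH(U_i\mid S_{e_i})\ge b-\frac{C-\zeta_i}r.$$

The first inequality is subadditivity over rows, and the second is (13). Likewise, the last token costs at least

$$H(Z_{J_0}\mid S_{e_K},U_K,J_K,J_0)\ge1-\frac{\zeta_K}m.$$

Average over the $k$ lags and use $K/r=2/m$:

$$\mathcal L_k(\mathbb Q)\ge K\Big(b-\frac Cr\Big)+1+\frac1r\sum_{i=1}^K\zeta_i-\frac{\zeta_K}m\ge K\Big(b-\frac Cr\Big)+1+\frac{\zeta_K}m.\tag{15}$$

**Attainment.** View the rows as leaves of the binary tree of indices. Allocate $C$ bits at the root, and split the allocation as evenly as possible at each node. A node at depth $j$ receives at most $\lceil C/2^j\rceil$ bits. In particular, each row receives at most $b$.

The reader stores the allocated number of leading bits of each row of the current table. After $j\ge1$ index bits, it keeps those index bits and the stored bits below the corresponding node. This takes at most

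$$j+\lceil C/2^j\rceil\le\log r+(C+1)/2\le C$$

bits. The model predicts stored answer bits exactly and all other answer bits uniformly. It predicts the remaining fields by their true laws. Its next-token loss is $K(b-C/r)+1$.

Together, (11) and (15) prove (8). A $\gamma$-optimal model has $\zeta_K\le m\gamma$ by (15), and (14) completes the proof. ∎

For $k=1$, the failure also occurs without a prompt. An optimal model forecasts the true conditional law given its state. By the induction in A.1, its samples have the true state marginals. Since $Z_{J_0}$ is independent of $S_{T-1}$, the last sampled bit is a fair coin given all earlier tokens.

### B.2 A small checker

Assume the hypotheses of Theorem 1(b). Let $s'$ be the largest power of two with $s'\le s-1$, so $s'\ge s/2$. Choose the power of two $m$ with

$$\frac{s'}{128\eta}<m\le\frac{s'}{64\eta},\qquad\text{and put }p=\frac{s'}m.$$

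Then

$$m>s',\qquad p\ge64\eta,\qquad\frac M{256}<mn\le\frac M{64}.\tag{16}$$

Consider a table with $m$ rows, followed later by an index and then by the indexed row. A *group* is a set of $s'$ rows whose indices share their leading $\log(m/s')$ bits.

Given a group and a column, a checker stores those $s'$ table bits. If the leading index bits miss the group, it enters an absorbing accepting state. Otherwise, each remaining index bit discards half of the stored bits. The checker rejects if the surviving bit differs from that column of the answer.

It uses at most $2^{s'}+1\le2^s$ states and never rejects a true document. By (4), the squared Hellinger error of its label is at least half of its rejection probability.

### B.3 Proof of Proposition 4

Use a uniform table with $m$ rows of $n$ bits, followed by a uniform index, zero padding, and the indexed row. As in B.1, this is an $n$-bit source. The fields other than padding take at most $2mn\le T/32$ tokens. So at least half of the prompt lengths fall between the index and the answer. Choose one of these uniformly.

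Let $S$ be the state at the end of the table. The generated answer is a randomized function of $S$ and the index. Since $C\le M/512<mn/2$, the average conditional entropy of a table bit given $S$ exceeds $1/2$.

Let $\bar e$ be the error probability of an answer bit, averaged over rows and columns. Binary Fano and concavity give $h_2(\bar e)\ge1/2$, where $h_2$ is binary entropy. Hence $\bar e>1/10$.

Some group and column have average error above $1/10$. Their checker rejects with probability above $p/10$, averaged over these prompt lengths. Therefore $\Delta_s\ge p/40>\eta$. ∎

### B.4 Proof of Theorem 1(b)

If $\Lambda_k<2^{11}M$, Proposition 4 gives more than $M/512\ge2^{-20}\Lambda_k$ failing budgets.

Otherwise, use (7) with $m$ as in B.2 and $b=n-1$. Let $r$ be the largest power of two with $B:=rb\le2^{-14}\Lambda_k$. By (16), $8mb\le M/8\le2^{-14}\Lambda_k$. So $r\ge8m\ge16$ and $B>2^{-15}\Lambda_k$.

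We check that the document fits. Since $mb>M/512$, we have $K=2B/(mb)\le1024B/M$. One block takes at most $3\lceil B/v\rceil+k\le3B/v+4k$ tokens. All blocks together take at most

$$\frac{3072B^2}{Mv}+\frac{4096Bk}M\le3072\cdot2^{-28}\,T+\frac T4<\frac T3.$$

The fields $Z$ and $J_0$ take at most $2m\le T/64$ tokens. Thus $J_0$ ends before time $T/2$.

Take any optimal model with $2\log r+1\le C\le B$. For each prompt length after $J_0$, Proposition 2 makes $(S_t,J_0)$ independent of $Z$. The generated answer is then wrong with probability $1/2$ for every value of $J_0$. The checker for any group of $Z$ rejects with probability $p/2$. Hence $\Delta_s\ge p/8>\eta$.

There are $B-2\log r\ge B/2>2^{-16}\Lambda_k$ such budgets.

For either source, a hidden generator can draw each index before its table and remember only the indexed row. This takes at most $n+\log m+\log r$ bits, with the last term absent in the first case. Since $m\le T$ and $r=Km/2\le T^2$, the total is $n+O(\log T)$. ∎

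## C Proof of Proposition 3

The document consists of a fair bit $Z$, three blocks, and $Z$ again. Block $i$ contains independent uniform vectors $U_i,a_i\in\{0,1\}^B$, followed by their inner product modulo two. The argument in B.1 shows that this is a $2$-bit source.

Let $S$ be the state at the end of $U_i$, and let $V$ denote the earlier blocks. The inequality $1-h_2((1+x)/2)\le x^2$ and Parseval's identity give

$$1-H(\langle a_i,U_i\rangle\mid S,V,a_i)\le\mathbb E\sum_u\mathbb P(U_i=u\mid S,V)^2\le\mathbb E_V\sum_x\max_u\mathbb P(S=x,U_i=u\mid V).\tag{17}$$

**Small budgets.** The right side of (17) is at most $2^{C-B}$. For $C\le B-j$, the three inner products therefore cost at least $3-3\cdot2^{-j}$. Storing only $Z$ achieves total excess loss $3$. So an optimum pays at most $3\cdot2^{-j}$ on the last token. Since $1-q\le-\log q$ for $0<q\le1$, this also bounds its error probability.

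**Budget $B$.** Let $\rho_i$ be the probability, over the blocks, that the two values of $Z$ lead to different states at the end of $U_i$. States that have merged stay merged until the last token. Hence $\rho_1\ge\rho_2\ge\rho_3$, and the last token costs at least $1-\rho_3$.

Fix $V$. A maximum in (17) equals $2^{-B}$ if some $u$ sends both values of $Z$ to $x$. Otherwise it is at most $2^{-B-1}$. There are at most $2^B$ states, and on average at most $(1-\rho_i)2^B$ are of the first kind. So (17) is at most $1-\rho_i/2$, and

$$\mathcal L_1\ge\tfrac12(\rho_1+\rho_2+\rho_3)+1-\rho_3\ge1+\tfrac12\rho_3.$$

Loss $1$ is attainable. Store $U_i$, and while reading $a_i$ keep only the partial inner product and the unused coordinates. Thus $\mathcal L_1^*(B)=1$, which gives the third claim. Every optimum has $\rho_3=0$, so $S_{T-1}$ is independent of $Z$. This gives the second. ∎

## D A faithful next-token model

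### D.1 A commitment lemma

For a reader $X$, let $\hat{\mathbb P}^{[t]}$ draw a true prompt and then draw the whole continuation from $\mathbb P(F_t\mid X_t)$. The lemma enlarges a reader so that token-by-token generation imitates this law.

**Lemma 2.** *Fix an $n$-bit source, $0\le w<T$ and $0<\delta\le1/2$. Put $N=\lceil2sT^52^{s+v}/\delta^2\rceil$. Let $S$ be a $C$-bit reader whose state determines the last $w$ tokens. There is a next-token model $\mathbb Q$ with reader $X$ such that:*

1. *$X_t$ determines $S_t$ and takes at most $(T+1)2^{C+wv}N$ values;*
2. *$\mathrm{TV}(\mathbb Q_g^{[t]},\hat{\mathbb P}_g^{[t]})\le2\delta$ for every $t<T$ and every $s$-bit meaning $g$;*
3. *$\mathcal L_1(\mathbb Q)\le\frac T{w+1}\big(n+v+\log(NT/\delta)\big)+1$.*

*Proof.* **Construction.** The reader restarts at time zero and at certain later times. If $\tau\le t$ is the latest restart, its state is

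$$X_t=(\tau,S_\tau,Y_{\tau+1:t}).$$

For $\tau\le t<\tau+w$, the model is *waiting* and forecasts $\mathbb P(Y_{t+1}\mid X_t)$.

A state $\xi_0$ at time $\tau+w<T$ is a *root*. Each root has a fixed list of $N$ continuations, drawn independently from $\mathbb P(F_{\tau+w}\mid X_{\tau+w}=\xi_0)$. Lists and forecasts at states of probability zero are arbitrary.

An entry *survives* while it agrees with the text read since the root. In this *list phase*, the forecast is the empirical next-token law of the surviving entries. The next restart occurs at the first time when no entry survives.

Whether a restart occurs at $\tau$ depends only on $Y_{1:\tau}$ and the lists of earlier restart times. The lists can therefore be drawn in increasing order of $\tau$.

The state determines $S_t$ by replaying the text from $S_\tau$. So it can be updated from one new token, including at a restart. It is specified by $\tau$, $S_\tau$, at most $w$ tokens and the index of one surviving entry. This proves the first claim.

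**Completion error.** Call this model $\mathbb Q_0$. In a list phase, its output is a uniformly chosen surviving entry, so it never restarts while generating.

Fix $\tau\le t<T$ and condition on the lists of restart times before $\tau$. For a meaning $g$ and a set $E$ of labels, consider the event that the prompt's latest restart is $\tau$ and $g(Y)\in E$. Let $\mathrm{err}_{\tau,t}(g,E)$ be its probability under $\mathbb Q_0^{[t]}$ minus its probability under $\hat{\mathbb P}^{[t]}$.

Put $t'=\max\{t,\tau+w\}$. While waiting, the state retains every new token. By the chain rule, the two laws therefore agree on these prompts up to time $\min\{t',T\}$. If $t'\ge T$, the error is zero.

Otherwise, both laws reach each state $\xi$ at time $t'$ with restart time $\tau$ with probability $\pi(\xi)=\mathbb P(X_{t'}=\xi)$. From there, $\hat{\mathbb P}^{[t]}$ continues according to $\mathbb P(F_{t'}\mid X_{t'}=\xi)$. The model $\mathbb Q_0$ instead chooses one of the $N_\xi\ge1$ surviving entries.

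Condition further on all entries for restart time $\tau$, truncated at time $t'$. This fixes the states $\xi$, their counts $N_\xi$, and the law of the text up to $t'$ on this event. The remainders of the entries are independent. Those surviving at $\xi$ have law $\mathbb P(F_{t'}\mid X_{t'}=\xi)$.

It follows that $\mathrm{err}_{\tau,t}(g,E)$ is a centered sum of independent $[0,1]$ variables with weights $\pi(\xi)/N_\xi$. Each variable is the conditional probability of $g(Y)\in E$ when that entry is used from $\xi$. The squared weights sum to

$$\sigma^2=\sum_\xi\frac{\pi(\xi)^2}{N_\xi}.$$

Let $\Gamma$ be the number of pairs $(g,E)$. Counting transition tables gives $\ln\Gamma\le sT2^{s+v}+2^s\le2sT2^{s+v}$. Hoeffding's lemma and the usual maximal inequality bound the conditional expectation of $\max_{g,E}\mathrm{err}_{\tau,t}$ by $\sigma\sqrt{(\ln\Gamma)/2}$.

Now average over the truncated entries. Suppose a root has probability $\alpha$, and a string leading from it to time $t'$ has conditional probability $\beta>0$. Its count $N'$ is binomial with parameters $N$ and $\beta$. Therefore

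$$\mathbb E\,\frac{\mathbf 1\{N'\ge1\}}{N'}\le\mathbb E\,\frac2{N'+1}\le\frac2{N\beta}.$$

This string contributes at most $2\alpha^2\beta/N$ to $\mathbb E\sigma^2$. Summing over strings and roots gives $\mathbb E\sigma^2\le2/N$. Hence

$$\mathbb E\sum_{\tau\le t<T}\max_{g,E}\mathrm{err}_{\tau,t}(g,E)\le T^2\sqrt{\frac{\ln\Gamma}N}\le\delta.$$

Each maximum is nonnegative, since $E$ may be empty. So some fixed choice of lists has $\mathrm{TV}((\mathbb Q_0^{[t]})_g,\hat{\mathbb P}_g^{[t]})\le\delta$ for all $t$ and $g$.

Obtain $\mathbb Q$ by mixing each list-phase forecast with the uniform law, with weight $\delta/T$. This changes each completion law by at most $\delta$ in total variation, which proves the second claim.

**Loss.** Waiting forecasts are true conditional laws given a state that determines the last $w$ tokens. Their total excess loss is at most

$$\sum_uI(Y_u;Y_{1:u-1}\mid X_{u-1})\le\sum_ua(u,w)\le\frac{nT}{w+1}.$$

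On the other tokens, we bound excess loss by log loss. Within one list phase, the empirical probabilities of the matching tokens multiply to at least $1/N$. The token that causes a restart, if there is one, has probability at least $2^{-v}\delta/T$. At most $T/(w+1)$ list phases forecast a token. The factors $1-\delta/T$ cost at most $2\delta\le1$ bit over the whole document. Adding these costs proves the third claim. ∎

### D.2 Proof of Theorem 2

For a reader $X$, define

$$\Phi(X)=\frac1T\sum_{t=0}^{T-1}I(X_t;F_t)\in[0,n].$$

Set $\delta=\eta/8$. Apply Lemma 2 to the reader that keeps the last $w$ tokens, and call the new reader $X$. Suppose some $s$-bit reader $G$ satisfies

$$\frac1T\sum_{t=0}^{T-1}I(G_t;F_t\mid X_t)>\frac\eta2.\tag{18}$$

Apply Lemma 2 to the product reader $(X,G)$ and replace $X$ by the result. The new state determines the product state, so $\Phi$ increases by more than $\eta/2$. This can happen at most $2n/\eta$ times. Each application adds $O(\ell+wv)$ bits, which gives the memory bound. The last application gives the loss bound.

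At termination, (18) fails for every $G$. Under $\hat{\mathbb P}^{[t]}$, the triple $(G_t,X_t,F_t)$ has law $\mathbb P_{G_t,X_t}\mathbb P_{F_t\mid X_t}$. The label is a function of this triple. Thus

$$d_H^2(\mathbb P_g,\hat{\mathbb P}_g^{[t]})\le\tfrac12I(G_t;F_t\mid X_t).$$

The triangle inequality, (4) and Lemma 2 give

$$d_H^2(\mathbb P_g,\mathbb Q_g^{[t]})\le I(G_t;F_t\mid X_t)+4\delta.$$

The average over $t$ is at most $\eta/2+4\delta=\eta$. ∎

## E Proof of Theorem 3

Put $\nu=\lceil\log T\rceil$ and $\theta=\eta/(2\nu^2)$. For $1\le u<T$, let $u^-$ be $u$ with its lowest nonzero binary digit cleared. At most $\nu$ such steps lead from $u$ to zero.

### E.1 The summaries

Let $W_0$ be constant, and define $W_u$ in increasing order of $u$. A *probe for $u$* is the final state of an $s$-bit reader run on $Y_{u^-+1:u}$. Its initial state and transitions may depend on $W_{u^-}$.

Start with $W=W_{u^-}$. While some probe $A$ has $I(A;F_u\mid W)>\theta$, append $A$ to $W$. Each addition raises $I(W;F_u)$ by more than $\theta$, so there are at most $n/\theta$ additions. Call the result $W_u$. Then

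$$I(A;F_u\mid W_u)\le\theta\qquad\text{for every probe }A\text{ for }u.\tag{19}$$

### E.2 One reader maintains all of them

At time $t<T$, keep one list of probe states for each binary digit $j<\nu$. Let $u$ be obtained from $t$ by setting digit $j$ and clearing all lower digits.

- If digit $j$ of $t$ is one, then $u\le t$. Keep the finished probes chosen for $u$.
- If digit $j$ of $t$ is zero, then $u^-\le t<u$. Keep the running states of the probes chosen for $u$, provided $u<T$.

The finished lists together form $W_t$. A running list at digit $j$ needs $W_{u^-}$, which consists of the finished lists at higher digits.

On reading token $t+1$, advance all running lists. The list at the lowest zero digit of $t$ finishes. Erase the lists below it and initialize their successors from $W_{t+1}$.

This reader uses at most $\nu s\lfloor n/\theta\rfloor\le2M\nu^3$ bits. Its forecast at time $t$ is $\mathbb P(F_t\mid W_t)$.

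### E.3 Errors add only along the binary digits

Fix an $s$-bit reader $G$ with label $g$. Define

$$\epsilon_u=\min_\kappa d_H\big(\mathbb P_{G_u,W_u,F_u},\ \kappa(\cdot\mid W_u)\,\mathbb P_{W_u,F_u}\big),$$

where $\kappa$ ranges over probability kernels from summaries to checker states. Clearly $\epsilon_0=0$. We claim that

$$\epsilon_u\le\epsilon_{u^-}+\sqrt{\theta/2}.\tag{20}$$

Realize the best kernel at $u^-$ as $\tilde G_{u^-}=\phi(W_{u^-})$, where $\phi$ is a random function independent of $Y$. Run the transitions of $G$ from $\tilde G_{u^-}$ over $Y_{u^-+1:u}$, and call the result $\tilde G_u$.

The triples $(G_u,W_u,F_u)$ and $(\tilde G_u,W_u,F_u)$ are images of the corresponding triples at $u^-$ under the same map. Their laws are therefore within $\epsilon_{u^-}$.

For each fixed $\phi$, the variable $\tilde G_u$ is a probe for $u$. The independence of $\phi$ and (19) give

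$$I(\tilde G_u;F_u\mid W_u)\le I(\tilde G_u;F_u\mid W_u,\phi)\le\theta.$$

By (4), the law of $(\tilde G_u,W_u,F_u)$ is within $\sqrt{\theta/2}$ of $\mathbb P_{\tilde G_u\mid W_u}\mathbb P_{W_u,F_u}$. The triangle inequality proves (20). Consequently $\epsilon_t\le\nu\sqrt{\theta/2}$ for every $t<T$.

Finally, the completion from time $t$ gives $(G_t,W_t,F_t)$ the law $\mathbb P_{G_t,W_t}\mathbb P_{F_t\mid W_t}$. Let $\kappa$ attain $\epsilon_t$. The distance from this law to $\kappa\,\mathbb P_{W_t,F_t}$ equals $d_H(\mathbb P_{G_t,W_t},\kappa\,\mathbb P_{W_t})$, which is at most $\epsilon_t$ by data processing. So the completed triple is within $2\epsilon_t$ of the true triple.

The label is a function of $(G_t,F_t)$. Hence, for every $t<T$,

$$d_H^2(\mathbb P_g,\mathbb Q_g^{[t]})\le4\epsilon_t^2\le2\nu^2\theta=\eta.\qquad∎$$
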